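\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\newcommand{\tXi}{\widetilde\Xi}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\title{Recovering the Backbone from Arbitrary LoRA Adapters:\\
Minimax Rates and a Polynomial-Time Algorithm}
\author{Claude}
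\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated low-rank adaptation (LoRA), $K$ clients report noisy versions of
$W_0+\Delta_k$, where the backbone $W_0\in\R^{q\times p}$ is unknown and each
adapter $\Delta_k$ has rank at most $r$. We determine what can be learned when
nothing else is assumed about the adapters. They may be unbounded, overlap in
any way, and depend on the noise. The backbone is then defined only up to a
low-rank matrix. Modulo matrices of rank $s$, for $3r\le s\le\min(p,q)/8$, we
prove that the minimax squared Frobenius error at noise level $\tau$ is of order
\[
\tau^2\Bigl\{\frac{pq}{K}+r^2\log\frac{\min(p,q)}{s}\Bigr\}.
\]
Thus the cost of the adapters grows only logarithmically with the dimension,
although each has about $r(p+q)$ free parameters. The lower bound couples two
Gaussian matrices with different means so that their difference has rank at
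most $r$. For $p\asymp q$ and known noise covariance, a polynomial-time
algorithm attains the rate with $s\asymp r\log\{(p+q)/r\}$, except in a narrow
range of $K$ where it loses at most a logarithm. We also find the minimax risk
of an individual client, which shows exactly when collaboration helps.
\end{abstract}

\section{Introduction}

Large language models are commonly specialized to a task by Low-Rank Adaptation
\cite{hu}. A pretrained weight matrix $W_0\in\R^{q\times p}$, the backbone, is
replaced by $W_0+\Delta$, where the adapter $\Delta$ has small rank $r$. When
many clients adapt one backbone, their fitted weights carry common information,
and a server can try to extract it and return better estimates.

He, Chen and Feng \cite{clair} study this problem when the server sees only one
noisy estimate of each adapted matrix. They ask what is identifiable when the
backbone and the adapters are not observed separately. Their method, CLAIR,
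cancels the backbone through pairwise contrasts and estimates a shared adapter
row space. Its guarantees require all but an $O(1/r)$ fraction of the adapters
to have nearly the same row space. They also require incoherence, diversity, and
a noise level that vanishes as the number of clients grows. A shared subspace
likewise underlies the low-rank models of robust multi-task learning
\cite{duan,tian}.

We remove all of these conditions, so that only the backbone is shared.
Horwitz, Kahana and Hoshen \cite{horwitz} showed empirically that a backbone can
be extracted from a few merged LoRA models by alternating low-rank
approximation. To our knowledge, the accuracy attainable under noise has not
been determined.

A first bound is easy. Subtract from report $k$ the best rank-$2r$ approximation
of its contrast with report $1$, and average over $k$. This estimates
$W_0+\Delta_1$ with squared Frobenius error of order $\tau^2\{pq/K+r(p+q)\}$.
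The obstacle to improvement is that an adapter of operator norm below
$\tau\sqrt{p+q}$ can hide in the noise of its own report. For example, let the
adapters be $\tau\sqrt{p+q}$ times rank-$r$ projectors that cycle through $2s/r$
orthogonal subspaces. Their average is at squared distance $\tau^2(p+q)r^2/(4s)$
from the matrices of rank $s$. A method that leaves such adapters uncorrected
keeps this bias however large $K$ is.

Our problem is therefore one of robust mean estimation in which \emph{every}
observation is corrupted, and only the rank of the corruption is limited.
Dimension-free bias is known to be attainable when a small fraction of the
observations is replaced \cite{cgr,dkk,lrv}. Other work allows corruption of a
few coordinates \cite{liu}, or perturbations that are small on average in every
direction \cite{pittas}. An adapter can change every coordinate by any amount,
so these results do not apply. Undetectable low-rank terms also arise in panel
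regression with weak factors \cite{awz}, where the target is a single
coefficient.

Statistically, we show that the term $r(p+q)$ can be replaced by $r^2$ times a
logarithm, and that this is optimal, logarithm included. One estimator attains
the minimax rate for all singular values of the error, from index $3r+1$ to a
constant fraction of the dimension (Theorems~\ref{th:upper} and~\ref{th:lower}).
It also tolerates a minority of completely arbitrary reports. These results give
the minimax risk of a client of any precision (Theorem~\ref{th:client}).

Computationally, the task is to find the unknown row and column subspaces on
which hidden adapters accumulate. We do so with a spectral condition on a
rearranged covariance matrix and an online search over row and column weights.
This yields client estimates that are accurate for all weighted losses at once
(Theorem~\ref{th:refine}), from which we assemble the backbone in polynomial
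time (Theorem~\ref{th:poly}).

\subsection{Notation}

Put $m=\min(p,q)$ and $n=p+q$, so that $pq\le mn\le2pq$. Write
$\av_k=K^{-1}\sum_{k=1}^K$ and $\av_{i,k}=K^{-2}\sum_{i,k=1}^K$. The singular
values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. Its
Frobenius, operator and nuclear norms are $\|X\|_\F$, $\|X\|_\op$ and $\|X\|_*$.
A contraction is a matrix of operator norm at most one. Let
$|X|=(X^\top X)^{1/2}$, let $[X]_s$ be a rank-$s$ truncated singular value
decomposition (SVD), and define
\[
\|X\|_{(s)}=\sum_{j\le s}\sigma_j(X),\qquad
\tail_s(X)=\sum_{j>s}\sigma_j(X),\qquad
\dist_s(X)=\Bigl\{\sum_{j>s}\sigma_j^2(X)\Bigr\}^{1/2}.
\]
The quantities $\sigma_{s+1}$, $\tail_s$ and $\dist_s$ are the operator, nuclear
and Frobenius distances to the matrices of rank at most $s$. If $\ell_s$ denotes
any one of them, then
\begin{equation}\label{eq:subadd}
\ell_{s+s'}(X+X')\le\ell_s(X)+\ell_{s'}(X').
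\end{equation}
A standard Gaussian matrix has independent $N(0,1)$ entries. The constants
$c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated
otherwise.

\section{Problem setup}

Client $k\in[K]=\{1,\dots,K\}$ reports a preliminary estimator
\begin{equation}\label{eq:model}
Y_k=W_k+\Xi_k,\qquad W_k=W_0+\Delta_k,\qquad \rank(\Delta_k)\le r.
\end{equation}
The integer $r\in[1,m]$ and the noise bound $\tau$ below are known.

\begin{assumption}\label{ass:noise}
The matrices $\Xi_1,\dots,\Xi_K$ are independent, and
$\E\exp\langle M,\Xi_k\rangle\le\exp(\tau^2\|M\|_\F^2/2)$ for every $M$ and $k$.
\end{assumption}

Up to a constant in $\tau$, this is the noise assumption of \cite{clair}.
Entries of one report may be dependent, and noise laws may differ between
clients. The adapters may be any randomized functions of $W_0$ and of all the
noise matrices. Hence \eqref{eq:model} covers both the benign and the
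contaminated clients in the theory of \cite{clair}, in any proportion. It also
covers clients that add malicious low-rank edits after seeing all the data.

Subtracting a matrix from $W_0$ and adding it to every adapter leaves the
reports unchanged. We therefore measure error by $\dist_s(\hW-W_0)$ or
$\sigma_{s+1}(\hW-W_0)$. These losses suit LoRA: if they vanish, then every
$W_k$ is an adaptation of $\hW$ of rank at most $s+r$.

\section{Methodology}

In Sections 3 and 4 the reports are rescaled so that $\tau=1$.

\subsection{Estimation through regular residuals}\label{sec:est}

For $D\ge1$, consider the convex set of row and column weights
\[
\mathcal W_D=\{(P,Q):\ 0\preceq P\preceq I_q,\ 0\preceq Q\preceq I_p,\
\tr P\le D,\ \tr Q\le D\}.
\]
It contains all pairs of orthogonal projectors of rank at most $D$. Fix a large
absolute constant $C_0\ge1$. Call a tuple $(Z_1,\dots,Z_K)$ of $q\times p$
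matrices \emph{regular} if it has the following two properties.
\begin{enumerate}
\item[(R1)] For every $D\ge1$ and $(P,Q)\in\mathcal W_D$, one can write
$P^{1/2}Z_kQ^{1/2}=X_k'+X_k''$ with
\[
\max_k\|X_k'\|_\op\le C_0\sqrt D,\qquad
\av_k\|X_k''\|_\F^2\le C_0^2D(1+n/K).
\]
\item[(R2)] For every $j\le m$ and all contractions $U\in\R^{q\times j}$ and
$V\in\R^{p\times j}$,
\[
\av_k\{\tr(U^\top Z_kV)\}^2\le C_0^2\,j(1+jn/K).
\]
\end{enumerate}
The true noise is regular with high probability. For large $K$, (R1) says that
on any $D\times D$ block a typical residual has operator norm $O(\sqrt D)$.
Adapters of size $\sqrt n$ that accumulate on a small block violate this
condition collectively, even if none is visible in its own report.

Given $\eta\in(1/2,1]$, let $\hW$ be any matrix for which some regular tuple
$(Z_k)$ satisfies
\begin{equation}\label{eq:est}
\rank(Y_k-\hW-Z_k)\le r\quad\text{for at least $\eta K$ indices $k$}.
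\end{equation}
If there is none, set $\hW=0$. Accepting any explanation whose residuals behave
like noise follows the resilience principle of \cite{scv}.

\subsection{A tractable condition on the residuals}

We do not know how to solve \eqref{eq:est} efficiently. Our algorithm uses
second moments instead. For $N\in\R^{pq\times pq}$, define
\[
\|N\|_\otimes=\sup\{\langle N,B\otimes A\rangle:\
A\in\R^{q\times q},\ B\in\R^{p\times p},\ \|A\|_\F=\|B\|_\F=1\}.
\]
This is the operator norm of the rearrangement of $N$ that sends
$\vect(X)\vect(X)^\top$ to $X\otimes X$ \cite{vanloan}. The same spectral
quantity appears in the theory of quantum expanders \cite{hastings}. Let
$\Sigma=\av_k\cov(\vect\Xi_k)$.

\begin{assumption}\label{ass:cov}
The server has a matrix $\Sigma_0$ with
$\Sigma\preceq\Sigma_0\preceq\Sigma+\kappa\tau^2I$ for some $\kappa\ge0$.
\end{assumption}

Known average covariance corresponds to $\kappa=0$. Without any knowledge of the
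covariance, $\Sigma_0=\tau^2I$ works with $\kappa=1$. Put
\[
\lambda=n\sqrt{(\log n)/K},\qquad
\beta=\sqrt{r(r+n/K)},\qquad
\theta_D=48C_0\beta\sqrt D,\qquad
J=\lceil\log_2(n/r)\rceil.
\]
Let $\mathcal N$ be the closed convex set of tuples $Z=(Z_k)$ such that
\begin{equation}\label{eq:N}
\av_kZ_k=0,\qquad \av_k\vect(Z_k)\vect(Z_k)^\top\preceq\Sigma_0+N
\end{equation}
for some symmetric $N$ with $\|N\|_\otimes\le C_0\lambda$. We seek
$Z\in\mathcal N$ such that the pairwise contrasts of the matrices $Y_k-Z_k$ are
nearly of rank $2r$ under every weight. Contrasts are used, as in \cite{clair},
because they do not involve $W_0$.

\section{Computation}

Call $r,2r,4r,\dots,2^Jr$ the \emph{scales}. For a fixed weight, a truncated SVD
gives a convex constraint that the centered true noise satisfies.
Algorithm~\ref{alg:refine} searches for a violated constraint by online gradient
ascent \cite{zinkevich}, and projects onto it as in the relaxation method
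\cite{motzkin}.

\begin{algo}[Refinement]\label{alg:refine}
Start with $Z=0$. For each scale $D$, set $(P^1,Q^1)=(0,0)$ and do the following
for $t=1,\dots,8Dn^2$.
\begin{enumerate}
\item Put $P=(P^t+I_q/n)/2$ and $Q=(Q^t+I_p/n)/2$. For $i,k\in[K]$, compute
\[
T_{ik}=P^{-1/2}\bigl[P^{1/2}(Y_i-Y_k)Q^{1/2}\bigr]_{2r}Q^{-1/2}.
\]
With these matrices held fixed, define
\[
M_{ik}(Z)=P^{1/2}(Y_i-Y_k-Z_i+Z_k-T_{ik})Q^{1/2},\qquad
\phi(Z)=\av_{i,k}\|M_{ik}(Z)\|_*.
\]
\item If $\phi(Z)>\theta_D$, replace $Z$ by its Euclidean projection onto
$\mathcal N\cap\{\phi\le\theta_D/2\}$. Restart from the first scale with this $Z$.
\item Otherwise put
\[
\Gamma_t=\tfrac12P^{-1/2}\av_{i,k}|M_{ik}(Z)^\top|\,P^{-1/2},\qquad
\Gamma_t'=\tfrac12Q^{-1/2}\av_{i,k}|M_{ik}(Z)|\,Q^{-1/2}.
\]
Let $(P^{t+1},Q^{t+1})$ be the Euclidean projection of
$(P^t,Q^t)+(\Gamma_t,\Gamma'_t)/(4n^2\theta_D)$ onto $\mathcal W_D$.
\end{enumerate}
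When all scales are completed without a restart, return $\tW_k=Y_k-Z_k$.
\end{algo}

The second algorithm assembles a backbone from pieces of the refined estimators.
At each level it keeps one estimator outside a smaller block that carries the
concentrated disagreement, and it recurses on that block. The halving scheme is
in the spirit of the graph decomposition of \cite{llv}.

\begin{algo}[Assembly]\label{alg:stitch}
Set $D_l=2^{J-l}r$, $P_0=I_q$ and $Q_0=I_p$. For $l=0,\dots,J-1$:
\begin{enumerate}
\item Choose $i_l$ to minimize $\av_k\tail_{2r}\{P_l(\tW_k-\tW_i)Q_l\}$ over
$i\in[K]$. Call the minimum $\nu_l$.
\item With $X_{kl}=P_l(\tW_k-\tW_{i_l})Q_l$, put
\[
E_{kl}=X_{kl}-[X_{kl}]_{2r},\qquad
S_l=\av_k|E_{kl}^\top|,\qquad S_l'=\av_k|E_{kl}|.
\]
\item Let $P_{l+1}$ and $Q_{l+1}$ be the spectral projectors of $S_l$ and $S_l'$
for the eigenvalues strictly above $\epsilon_l=\nu_l/D_{l+1}$.
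\end{enumerate}
With $\mathcal L_l(X)=P_lXQ_l-P_{l+1}XQ_{l+1}$, return
$\hW_{\rm alg}=\sum_{l<J}\mathcal L_l(\tW_{i_l})+P_J\tW_1Q_J$.
\end{algo}

Each projection is a semidefinite program of polynomial size. As usual, we count
such a program or an SVD as a polynomial-time operation and ignore rounding.
Lemma~\ref{lem:cert} shows that, with high probability, every projection is
feasible and there are at most $Cn^3$ restarts. If either property fails, we
stop and return zero. The running time is thus polynomial in $n$ and $K$, with
an exponent that does not depend on $r$.

\section{Recovery analysis}

\subsection{Identifiability}

We first describe the backbones that adapters can hide completely.

\begin{proposition}[Low-rank coupling]\label{prop:couple}
Suppose that $H\in\R^{q\times p}$ satisfies
\begin{equation}\label{eq:ball}
\sigma_j(H)\le\frac{r}{24\sqrt{j+r}}\qquad(1\le j\le m).
\end{equation}
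Then there are standard Gaussian matrices $G,G'$ on one probability space such
that $\rank(H+G-G')\le r$ almost surely. Conversely, if such a coupling exists
for a matrix $H$, then $\sigma_j(H)\le Cr/\sqrt j$ for all $j\ge6r$.
\end{proposition}

With backbone $\tau H$, noise $\tau G$ and adapter $-\tau(H+G-G')$, a report
equals $\tau G'$. No number of clients can then distinguish $\tau H$ from zero.
The matrix $H$ may have full rank, so noise creates an ambiguity beyond the
low-rank shifts of Section 2.

\subsection{Minimax recovery}

This ambiguity and ordinary sampling error are the only obstructions.

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumption~\ref{ass:noise} hold. Suppose that \eqref{eq:model} holds for a
possibly noise-dependent set of at least $\eta K$ clients, where $\eta>1/2$, and
that the other reports are arbitrary. With probability at least $1-e^{-n}$, the
estimator \eqref{eq:est} satisfies, for all $j>2r$,
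\[
\sigma_j(\hW-W_0)\le\frac{C\tau}{2\eta-1}\cdot\frac{j}{j-2r}
\Bigl(\sqrt{\frac nK}+\frac r{\sqrt j}\Bigr).
\]
Consequently, for all $3r\le s\le m$,
\[
\dist_s^2(\hW-W_0)\le\frac{C\tau^2}{(2\eta-1)^2}
\Bigl(\frac{pq}K+r^2\log\frac ms\Bigr).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
Let $r\le s\le m/8$. Consider either of the following submodels, in which
\eqref{eq:model} and Assumption~\ref{ass:noise} hold for all clients.
\begin{enumerate}
\item[(i)] The noise entries are independent $N(0,\tau^2)$ variables, and the
adapters may depend on the noise.
\item[(ii)] The adapters are deterministic, and the noise matrices are
identically distributed with covariance $(4\tau^2/9)I$.
\end{enumerate}
For every estimator $\hW$ and each of the inequalities
\[
\sigma_{s+1}(\hW-W_0)\ge c\tau\Bigl(\sqrt{\frac nK}+\frac r{\sqrt s}\Bigr),
\qquad
\dist_s^2(\hW-W_0)\ge c\tau^2\Bigl(\frac{pq}K+r^2\log\frac ms\Bigr),
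\]
the submodel contains an instance on which that inequality holds with
probability at least $1/4$.
\end{theorem}

For fixed $\eta$, the two theorems match for every $K$, every aspect ratio and
every $3r\le s\le m/8$. As $K\to\infty$, the operator-norm error modulo rank
$3r$ falls to order $\tau\sqrt r$, whatever the dimension. By (ii), the limiting
error is not a consequence of allowing noise-dependent adapters.

\subsection{Polynomial-time recovery}

\begin{theorem}[Refinement for all weights]\label{th:refine}
Let \eqref{eq:model} hold for all clients, and let Assumptions~\ref{ass:noise}
and~\ref{ass:cov} hold. With probability at least $1-n^{-10}$, the output of
Algorithm~\ref{alg:refine} satisfies, simultaneously for all $D\ge r$ and
$(P,Q)\in\mathcal W_D$,
\[
\av_k\|P^{1/2}(\tW_k-W_k)Q^{1/2}\|_\F^2\le C\tau^2D(r+\lambda+\kappa D).
\]
\end{theorem}

The left side is a prediction error when $Q$ is an input covariance and $P$
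weights the outputs. If $\kappa=0$ and $\lambda\le r$, the bound is $C\tau^2rD$.
This is the cost of estimating one rank-$r$ matrix of size $D\times D$, and it
is attained without knowing the backbone or the weights.

\begin{theorem}[Backbone recovery]\label{th:poly}
Under the conditions of Theorem~\ref{th:refine}, put $s_0=48Jr$. With
probability at least $1-n^{-10}$,
\begin{align}
\dist_{s_0}^2(\hW_{\rm alg}-W_0)
&\le C\tau^2\Bigl(\frac{pq}K+Jr^2+Jr\lambda+\kappa rm\Bigr),\label{eq:polyF}\\
\sigma_j^2(\hW_{\rm alg}-W_0)
&\le C\tau^2\Bigl(\frac nK+\frac{Jr^2+r\lambda}j+\kappa r\Bigr)
\qquad(j>s_0).\label{eq:polyop}
\end{align}
\end{theorem}

Suppose that $p\asymp q$, $\kappa=0$ and $s_0\le m/8$. Then
$J\asymp\log(m/s_0)$, and the first two terms of \eqref{eq:polyF} form the
minimax rate. The covariance is also known in Theorem~\ref{th:lower}, so the
comparison is within one model. The term $Jr\lambda$ is dominated by the first
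two unless
\[
\frac{n^2}{r^2J^2\log n}<K<\frac{n^2\log n}{r^2}.
\]
In this range it costs a factor of order at most
$\sqrt{J\log n}\lesssim\log n$. When the covariance is unknown,
\eqref{eq:polyop} still gives operator-norm error $O(\tau\sqrt r)$ modulo rank
$s_0$ once $\lambda\le r$, for any $p$ and $q$.

\section{Error analysis}

We now determine what the federation is worth to one client. Suppose that a
further client reports $Y_\star=W_\star+\Xi_\star$, where
$\rank(W_\star-W_0)\le r$. Its noise satisfies Assumption~\ref{ass:noise} with a
known parameter $\tau_\star$ in place of $\tau$. On its own, this client has
minimax squared error of order $\tau_\star^2pq$. Define
\[
\mathcal R=\tau_\star^2rn+\sum_{j=r+1}^m
\min\Bigl\{\tau_\star^2n,\ \tau^2\Bigl(\frac nK+\frac{r^2}j\Bigr)\Bigr\}.
\]

\begin{theorem}[Minimax risk of a client]\label{th:client}
Under the conditions of Theorem~\ref{th:upper}, there is an estimator with
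$\|\tW_\star-W_\star\|_\F^2\le C(2\eta-1)^{-2}\mathcal R$ with probability at
least $1-2e^{-n}$. Conversely, every estimator has squared error at least
$c\mathcal R$ with probability at least $1/4$ on some instance with Gaussian
noise and $\eta=1$.
\end{theorem}

For $\tau_\star=\tau$ and $p\asymp q$, the ratio $\mathcal R/(\tau^2pq)$ is of
order $r/p+1/K$. This is the order of the ratio in \cite[Theorem 6]{clair}, now
without any shared row space. When $p\gg q$, a shared row space does give a
further gain.

In general, put $x=\tau^2r^2/(\tau_\star^2mn)$ and $y=\tau^2/(K\tau_\star^2)$.
The ratio $\mathcal R/(\tau_\star^2mn)$ is at least $r/m+(1-r/m)\min(1,x+y)$.
For $x\le1$ it is at most $r/m+y+x\log(e/x)$. Collaboration therefore reduces
the order of the worst-case risk if and only if
\[
r=o(m)\qquad\text{and}\qquad
\frac{\tau^2}{\tau_\star^2}=o\Bigl(\min\Bigl\{K,\frac{pq}{r^2}\Bigr\}\Bigr).
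\]
In this sense, a federation of any size is worth at most about $pq/r^2$ clients.

\section{Summary}

We have determined the minimax rates for the backbone and for an individual
client when the adapters are restricted only in rank. For nearly square matrices
with known noise covariance, the backbone rate is attainable in polynomial time,
up to a logarithm in one range of $K$.

Several questions remain open. Our algorithm works modulo rank $O(r\log(n/r))$
instead of $3r$. It does not handle the arbitrary reports allowed in
Theorem~\ref{th:upper}. We do not know whether the optimal Frobenius rate is
efficiently attainable with unknown covariance or very unequal $p$ and $q$.
Finally, Theorem~\ref{th:lower} does not cover the smaller model in which the
noise is exactly Gaussian and the adapters are also deterministic.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
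\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

We take $\tau=1$ except in Section~\ref{sec:client}. Write $\bar\Xi=\av_k\Xi_k$
and $\tXi_k=\Xi_k-\bar\Xi$. Note that $n/K\le2\lambda$.

\section{Supporting results}

\begin{lemma}\label{lem:noise}
For $C_0$ large enough, with probability at least $1-e^{-10n}$ the tuple
$(\Xi_k)$ is regular and $\|\bar\Xi\|_\op\le C\sqrt{n/K}$. With probability at
least $1-n^{-10}$, these properties hold together with
\begin{equation}\label{eq:expander}
\bigl\|\av_k\vect(\tXi_k)\vect(\tXi_k)^\top-\Sigma\bigr\|_\otimes\le C_0\lambda.
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts. First, a scalar $\xi$ with
$\E e^{u\xi}\le e^{u^2/2}$ for all $u$ satisfies $\E e^{\xi^2/4}\le\sqrt2$.
Second, let $\Phi$ be a bilinear map into a normed space. The supremum of
$\|\Phi(U,V)\|$ over contractions $U\in\R^{q\times a}$ and $V\in\R^{p\times b}$
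is at most twice its maximum over a pair of $1/4$-nets in operator norm. These
nets can be chosen with at most $9^{qa+pb}$ pairs.

\emph{Step 1: blocks.} Fix such $U,V$, and put $d=a+b$ and $X_k=U^\top\Xi_kV$.
The $a\times b$ matrices of rank at most $\rho$ and unit Frobenius norm have a
$1/4$-net of size at most $36^{(d+1)\rho}$ \cite[Lemma 3.1]{candes}. A
difference of two such matrices splits into two orthogonal matrices of rank at
most $\rho$. Hence $\{\sum_{j\le\rho}\sigma_j^2(X_k)\}^{1/2}$ is at most twice
the largest inner product of $X_k$ with the net, and
\[
\E\exp\Bigl\{\frac1{16}\sum_{j\le\rho}\sigma_j^2(X_k)\Bigr\}\le e^{C\rho d}.
\]
For a large constant $C_1$, let
\[
\psi(X)=\sum_j\{\sigma_j^2(X)-C_1d\}_+
=\max_{\rho\ge0}\Bigl\{\sum_{j\le\rho}\sigma_j^2(X)-C_1\rho d\Bigr\}.
\]
Summing over $\rho$ gives $\E e^{\psi(X_k)/16}\le2$. By independence and
Markov's inequality, $\av_k\psi(X_k)\le C(1+dn/K)$ outside an event of
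probability $e^{-20dn}$. Clip the singular values of $X_k$ at $\sqrt{C_1d}$. The
remainder has squared Frobenius norm at most $\psi(X_k)$, so
\begin{equation}\label{eq:block}
U^\top\Xi_kV=X_k'+X_k'',\qquad \max_k\|X_k'\|_\op^2\le Cd,\qquad
\av_k\|X_k''\|_\F^2\le Cd(1+n/K).
\end{equation}
The tuples admitting such a decomposition form the unit ball of a norm. The
bilinear net bound and a union bound over $a,b$ now give \eqref{eq:block}, with
a larger $C$, for all $a,b,U,V$ at once. The failure probability is at most
$e^{-20n}$.

\emph{Step 2: property} (R1). Let $(P,Q)\in\mathcal W_D$. For $l\ge0$, let $U_l$
be an orthonormal eigenbasis for the eigenvalues of $P$ in $(2^{-l-1},2^{-l}]$,
with $a_l$ columns. Define $V_l$ and $b_l$ from $Q$ in the same way. Then
$\sum_l2^{-l}a_l\le2D$ and $\sum_l2^{-l}b_l\le2D$. In these bases,
$P^{1/2}\Xi_kQ^{1/2}$ has blocks $U_l^\top\Xi_kV_{l'}$, multiplied on the two
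sides by matrices of norm at most $2^{-l/2}$ and $2^{-l'/2}$. Decompose each
block by \eqref{eq:block}. For the operator and Frobenius norms, the squared
norm of a block matrix is at most the sum of the squared norms of its blocks.
Since $\sum_{l,l'}2^{-l-l'}(a_l+b_{l'})\le8D$, (R1) follows.

\emph{Step 3: property} (R2) \emph{and the mean.} For contractions with $j$
columns, $\|UV^\top\|_\F^2\le j$. Therefore
$\E\exp[\sum_k\{\tr(U^\top\Xi_kV)\}^2/(4j)]\le2^{K/2}$. Markov's inequality, the
bilinear net bound with $9^{jn}$ pairs, and a union bound over $j$ give (R2)
outside probability $e^{-20n}$. The net bound with $a=b=1$ shows that each of
$\|\Xi_k\|_\op$ and $\sqrt K\|\bar\Xi\|_\op$ exceeds $C(\sqrt n+x)$ with
probability at most $e^{-x^2}$. This proves the first assertion.

\emph{Step 4: the rearranged covariance.} Put $u=20\log n$. For fixed matrices
$M_k$ with at most $n^2$ rows and columns, and independent signs
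$\varepsilon_k$, the noncommutative Khintchine inequality \cite{lp} implies
\[
\Bigl(\E\Bigl\|\sum_k\varepsilon_kM_k\Bigr\|_\op^u\Bigr)^{1/u}
\le C\sqrt u\Bigl(\sum_k\|M_k\|_\op^2\Bigr)^{1/2}.
\]
Step 3 gives $(\E\|\Xi_k\|_\op^{2u})^{2/u}\le Cn^2$. Symmetrization and
Minkowski's inequality then yield
\[
\bigl(\E\|\av_k\{\Xi_k\otimes\Xi_k-\E(\Xi_k\otimes\Xi_k)\}\|_\op^u\bigr)^{1/u}
\le Cn\sqrt{u/K}.
\]
By Markov's inequality, this operator norm is at most $C\lambda$ outside
probability $n^{-20}$. Centering subtracts $\bar\Xi\otimes\bar\Xi$, whose norm
is at most $Cn/K\le2C\lambda$. This proves \eqref{eq:expander}.
\end{proof}

We record two deterministic inequalities. Any tuple $(Z_k)$ satisfying (R1) has,
for $(P,Q)\in\mathcal W_D$,
\begin{equation}\label{eq:kyfan}
\av_k\|P^{1/2}Z_kQ^{1/2}\|_{(4r)}
\le4rC_0\sqrt D+2C_0\sqrt{rD(1+n/K)}\le6C_0\beta\sqrt D.
\end{equation}
Next, write an SVD as $X=(US^{1/2})(VS^{1/2})^\top$ and use
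$\|LR^\top\|_*\le\|L\|_\F\|R\|_\F$. For all conformable $A,B$, this gives
\begin{equation}\label{eq:nuc}
\|AXB\|_*\le\bigl\{\tr(A|X^\top|A^\top)\,\tr(B^\top|X|B)\bigr\}^{1/2}.
\end{equation}

We also use standard facts about an $a\times b$ standard Gaussian matrix with
$a\ge b$ \cite{ds}. It has $\E\sigma_1\le\sqrt a+\sqrt b$ and
$\E\sigma_b\ge\sqrt a-\sqrt b$, and each singular value has variance at most one
and Gaussian tails about its mean.

\section{Proofs for identifiability and minimax recovery}

\subsection{Proof of Theorem~\ref{th:upper}}

Work on the event that $(\Xi_k)$ is regular. Then $W_0$ is feasible in
\eqref{eq:est}, so the estimator selects some $\hW$ and regular $(Z_k)$. Put
$H=\hW-W_0$. Both \eqref{eq:model} and the rank condition in \eqref{eq:est} hold
on a set $S$ of at least $(2\eta-1)K$ clients. For $k\in S$,
\[
\rank\{H-(\Xi_k-Z_k)\}\le2r.
\]
Fix $j>2r$ with $\sigma=\sigma_j(H)>0$. Let $V$ contain the first $j$ right
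singular vectors of $H$. Let $U$ contain the left ones, with the $i$th scaled by
$\sigma/\sigma_i(H)$. These are contractions, and $U^\top HV=\sigma I_j$.

Put $N_k=U^\top(\Xi_k-Z_k)V$. For $k\in S$ there is an orthogonal projector
$\Pi_k$ of rank $2r$ with $(I_j-\Pi_k)(\sigma I_j-N_k)=0$. Taking traces gives
\[
(j-2r)\sigma=\tr N_k-\tr(\Pi_kN_k)\le|\tr N_k|+\|N_k\|_{(2r)}.
\]
The pair $(P,Q)=(UU^\top,VV^\top)$ lies in $\mathcal W_j$, and $U^\top XV$ has
the same nonzero singular values as $P^{1/2}XQ^{1/2}$. Sum over $S$, and apply
(R2) and \eqref{eq:kyfan} to both regular tuples:
\[
(2\eta-1)(j-2r)\sigma\lesssim\sqrt j+j\sqrt{n/K}+\beta\sqrt j
\lesssim r\sqrt j+j\sqrt{n/K}.
\]
This is the first claim. For $j\ge3r$ we have $j/(j-2r)\le3$. Squaring and
summing over $s<j\le m$ proves the second. \qed

\subsection{Proof of Proposition~\ref{prop:couple}}

A centered Lipschitz image of a Gaussian vector is a multiple of a difference of
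two standard Gaussian vectors. This fact and the It\^o argument in Step 2 are
from Song \cite[Lemma 2.4]{song}; see also \cite{eldan}. We apply the argument
successively to disjoint parts of one low-rank matrix.

\emph{Step 1: a rank-$r$ matrix with a large mean.} Let $d_l=4^lr$ for
$1\le l\le L$, with $d=\sum_ld_l\ge m$. Let $g_l\in\R^{d_l\times r}$ be
independent standard Gaussian matrices. Let $\pi_l$ be the Frobenius projection
onto $\{\|\cdot\|_\op\le2\sqrt{d_l}\}$, which clips singular values. Stack the
blocks $X_l=d_l^{-1/4}\pi_l(g_l)$ into $X\in\R^{d\times r}$.

By symmetry, $\E X_l=0$ and $\E X_lX_l^\top=h_lI_{d_l}$ for a scalar $h_l$. Also,
\[
\E\|g_l-\pi_l(g_l)\|_\F^2\le r\,\E(\|g_l\|_\op-2\sqrt{d_l})_+^2\le r.
\]
Thus $\E\|\pi_l(g_l)\|_\F^2\ge(\sqrt{d_lr}-\sqrt r)^2\ge d_lr/4$, and
$h_l\ge r/(4\sqrt{d_l})$. If coordinate $j$ lies in block $l$, then
$d_l\le4(j+r)$. Hence $H^*=\E XX^\top$ is diagonal, with
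$H^*_{jj}\ge r/(8\sqrt{j+r})$.

\emph{Step 2: splitting its fluctuation.} Let $\mathcal E_l$ be the space of
$d\times d$ matrices supported on the blocks $(a,b)$ with $\max(a,b)=l$. These
spaces decompose $\R^{d\times d}$ orthogonally. Let $X_{\le l}$ be $X$ with the
later blocks set to zero. The component of $XX^\top$ in $\mathcal E_l$ is
\[
\Psi_l=X_{\le l}X_{\le l}^\top-X_{\le l-1}X_{\le l-1}^\top.
\]
We have $\|X_{\le l}\|_\op^2\le4\sum_{a\le l}\sqrt{d_a}\le8\sqrt{d_l}$, and
$X_l$ is a $d_l^{-1/4}$-Lipschitz function of $g_l$. Given the earlier levels,
$\Psi_l$ is therefore $6$-Lipschitz in $g_l$ for the Frobenius norm. Its
conditional mean is the deterministic component $H_l^*$ of $H^*$ in
$\mathcal E_l$.

Realize $g_l$ as $B_1$ for a standard Brownian motion $B$ in $\R^{d_l\times r}$.
Let $B'$ be a standard Brownian motion in $\mathcal E_l$. Take all these motions
independent, within and across levels. Conditionally on the earlier levels,
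It\^o's formula for $\E(\Psi_l\mid B_t)$ gives
$\Psi_l-H_l^*=6\int_0^1A_t\,dB_t$, where the $A_t$ are adapted linear maps of
norm at most one. Define
\[
G_l^\pm=\pm\int_0^1A_t\,dB_t+\int_0^1(I-A_tA_t^\top)^{1/2}\,dB_t'.
\]
By L\'evy's characterization, each of $G_l^\pm$ is standard Gaussian in
$\mathcal E_l$ conditionally on the earlier levels. Hence each of
$G^\pm=\sum_lG_l^\pm$ is a standard Gaussian matrix, and
\[
G^+-G^-=(XX^\top-H^*)/3.
\]

\emph{Step 3: general $H$.} By \eqref{eq:ball} and an SVD, $H=UH^*V^\top/3$ for
contractions $U\in\R^{q\times d}$ and $V\in\R^{p\times d}$. Let $G^0$ be an
independent centered Gaussian matrix with covariance
$I-VV^\top\otimes UU^\top$. Then $G=UG^+V^\top+G^0$ and $G'=UG^-V^\top+G^0$ are
standard Gaussian. Moreover, $H+G-G'=UXX^\top V^\top/3$ has rank at most $r$.

For the converse, independent copies of a coupling give instances with backbones
$H$ and $0$ whose reports have the same law. The conclusion of
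Theorem~\ref{th:upper} has probability above $1/2$ under each, so some matrix
$\hW$ satisfies it for both. By \eqref{eq:subadd},
$\sigma_{2j-1}(H)\lesssim\sqrt{n/K}+r/\sqrt j$ for $j\ge3r$. Let $K\to\infty$.
\qed

\subsection{Proof of Theorem~\ref{th:lower}}

Let $\ell_s$ be $\sigma_{s+1}$ or $\dist_s$. It suffices to obtain each of the
two terms of the bound on its own instance.

\emph{The adapter term.} Let $H$ attain equality in \eqref{eq:ball}. Since
$r\le s\le m/8$,
\[
\sigma_{2s+1}(H)\gtrsim r/\sqrt s,\qquad \dist_{2s}^2(H)\gtrsim r^2\log(m/s).
\]
Suppose that backbones $aH$ and $-aH$ give the same law of the reports. By
\eqref{eq:subadd},
\[
\ell_s(\hW-aH)+\ell_s(\hW+aH)\ge2a\,\ell_{2s}(H).
\]
Under one of the two backbones, the loss is then at least $a\,\ell_{2s}(H)$ with
probability at least $1/2$. In submodel (i), Proposition~\ref{prop:couple}
applied to $\pm H$ gives this with $a=1$.

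For submodel (ii), let $R=H+G-G'$ be the matrix of rank at most $r$ from the
coupling. Cauchy--Schwarz gives $\E e^{\langle M,R-H\rangle}\le e^{2\|M\|_\F^2}$,
so $\cov(\vect R)\preceq4I$. Let $R'$ be an independent copy of $R$. Let $G''$
be an independent centered Gaussian matrix with covariance $4I-\cov(\vect R)$.
Then
\[
\frac{G''+R-R'}3
=-\frac H3+\frac R3+\frac{G''-(R'-H)}3
=\frac H3-\frac{R'}3+\frac{G''+(R-H)}3.
\]
Each of the last two expressions is a backbone, plus an adapter, plus noise that
is independent of the adapter. The noise has covariance $(4/9)I$ and moment
generating function at most $e^{4\|M\|_\F^2/9}$. Use independent copies for the
clients, and apply the argument above with $a=1/3$. Conditioning on the adapters
leaves the noise law unchanged. Hence some deterministic choice of adapters also
has failure probability at least $1/2$.

\emph{The sampling term.} Take zero adapters and independent $N(0,v)$ noise
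entries, with $v=1$ in (i) and $v=4/9$ in (ii). Give $W_0$ independent
$N(0,v/K)$ entries. Let $W_0'$ be a second, conditionally independent draw from
the posterior. Then $W_0-W_0'=\sqrt{v/K}\,G$ with $G$ standard Gaussian.

The Gaussian facts above, applied to a $\max(p,q)\times\lfloor m/2\rfloor$
submatrix of $G$ or $G^\top$, give $\sigma_{\lfloor m/2\rfloor}(G)\ge c\sqrt n$
with probability at least $1/2$. For bounded $n$ this follows from almost sure
positivity. On this event, $\sigma_{2s+1}(G)\gtrsim\sqrt n$ and
$\dist_{2s}^2(G)\gtrsim pq$. Finally,
\[
\ell_{2s}(W_0-W_0')\le\ell_s(\hW-W_0)+\ell_s(\hW-W_0'),
\]
and the two terms on the right have the same law. The required bound thus holds
with probability at least $1/4$ under the prior, and hence for some fixed $W_0$.
\qed

\section{Proofs for polynomial-time recovery}

Throughout this section we work on the event on which all conclusions of
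Lemma~\ref{lem:noise} hold. They are uniform in $(P,Q)$, so they apply to
weights chosen from the data.

\subsection{Termination and the certificate}

\begin{lemma}\label{lem:cert}
Every projection in Algorithm~\ref{alg:refine} is feasible, and there are at
most $Cn^3$ restarts. At termination $Z\in\mathcal N$, and for every scale $D$
and every $(P,Q)\in\mathcal W_D$,
\begin{equation}\label{eq:cert}
\av_{i,k}\tail_{2r}\{P^{1/2}(\tW_i-\tW_k)Q^{1/2}\}\le3\theta_D.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Feasibility.} We have $0\in\mathcal N$, and $\tXi\in\mathcal N$ by
\eqref{eq:expander}. Suppose that $X=L+N$ with $\rank L\le2r$. A truncated SVD
is optimal in every unitarily invariant norm, so
\[
\|[X]_{2r}-L\|_*=\|[X]_{2r}-L\|_{(4r)}\le2\|N\|_{(4r)}.
\]
The weights in step 1 belong to $\mathcal W_D$. Apply the last display to the
weighted contrasts and use \eqref{eq:kyfan}:
\[
\phi(\tXi)\le2\av_{i,k}\|P^{1/2}(\Xi_i-\Xi_k)Q^{1/2}\|_{(4r)}
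\le24C_0\beta\sqrt D=\theta_D/2.
\]
Thus $\tXi$ lies in every set onto which $Z$ is projected.

\emph{Restarts.} Use the Euclidean norm $\|Z\|^2=\av_k\|Z_k\|_\F^2$. The convex
function $\phi$ is $2\sqrt m$-Lipschitz. Each projection therefore moves $Z$ by
at least $\theta_D/(4\sqrt m)\ge m^{-1/2}$, and so lowers $\|Z-\tXi\|^2$ by at
least $1/m$. Initially $\|\tXi\|^2\le Cn^2$, by (R1) with identity weights and
$D=n$. This bounds the number of restarts.

\emph{The certificate.} Consider the final pass through scale $D$, during which
$Z$ is fixed. Define
$\Lambda_t(P',Q')=\langle\Gamma_t,P'\rangle+\langle\Gamma_t',Q'\rangle$, and let
$(P,Q)$ be the weights used in round $t$. Since $\rank T_{ik}\le2r$, inequality
\eqref{eq:nuc} and $\sqrt{ab}\le(a+b)/2$ give, for all $(P',Q')\in\mathcal W_D$,
\begin{align}
\av_{i,k}\tail_{2r}\{P'^{1/2}(\tW_i-\tW_k)Q'^{1/2}\}
&\le\av_{i,k}\|P'^{1/2}P^{-1/2}M_{ik}(Z)Q^{-1/2}Q'^{1/2}\|_*\notag\\
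&\le\Lambda_t(P',Q').\label{eq:major}
\end{align}
Also $\Lambda_t(P,Q)=\phi(Z)\le\theta_D$, and $\Gamma_t,\Gamma_t'$ are positive
semidefinite. The definition of $(P,Q)$ then gives
\[
\Lambda_t(P^t,Q^t)\le2\theta_D,\qquad \tr\Gamma_t+\tr\Gamma_t'\le2n\theta_D.
\]
In particular, the gradient of $\Lambda_t$ has Euclidean norm at most
$2n\theta_D$.

Write $w_t=(P^t,Q^t)$, $w=(P',Q')$ and $\gamma=1/(4n^2\theta_D)$. Projection is
nonexpansive, so
\[
\Lambda_t(w)-\Lambda_t(w_t)
\le\frac{\|w_t-w\|^2-\|w_{t+1}-w\|^2}{2\gamma}+\frac\gamma2(2n\theta_D)^2.
\]
Average over the $8Dn^2$ rounds and use $\|w_1-w\|^2\le2D$. Each term on the
right contributes at most $\theta_D/2$. The average of $\Lambda_t(w)$ is
therefore at most $3\theta_D$, and \eqref{eq:major} proves \eqref{eq:cert}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:refine}}

Put $F_k=\tXi_k-Z_k$, so that
\begin{equation}\label{eq:F}
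\tW_k=W_k+\bar\Xi+F_k,\qquad \av_kF_k=0.
\end{equation}
It suffices to treat scales $D$, since any other $D\ge r$ can be rounded up to a
scale or replaced by $2^Jr\ge n$. Fix $(P,Q)\in\mathcal W_D$ and write
\[
\mathcal AX=P^{1/2}XQ^{1/2},\qquad
f^2=\av_k\|\mathcal AF_k\|_\F^2,\qquad g=\av_k\|\mathcal AF_k\|_*.
\]
The matrices $F_i-F_k$ and $\tW_i-\tW_k$ differ by a matrix of rank at most
$2r$. Also, $\|X\|_*\le\sqrt{4r}\|X\|_\F+\tail_{4r}(X)$ for every $X$. By
Jensen's inequality and \eqref{eq:cert},
\begin{equation}\label{eq:g}
g\le\av_{i,k}\|\mathcal A(F_i-F_k)\|_*\le\sqrt{8r}\,f+3\theta_D.
\end{equation}

Expanding $Z_k=\tXi_k-F_k$ and using $\av_kF_k=0$ gives
\[
f^2=\av_k\|\mathcal AZ_k\|_\F^2-\av_k\|\mathcal A\tXi_k\|_\F^2
+2\av_k\langle\mathcal A\Xi_k,\mathcal AF_k\rangle.
\]
We have $\|\mathcal AX\|_\F^2=\langle\vect(X)\vect(X)^\top,Q\otimes P\rangle$.
Moreover, $Q\otimes P\succeq0$, $\tr(Q\otimes P)\le D^2$ and
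$\|P\|_\F\|Q\|_\F\le D$. By \eqref{eq:N}, \eqref{eq:expander} and
Assumption~\ref{ass:cov}, the difference of the first two terms is at most
$2C_0\lambda D+\kappa D^2$. Bounding the last term with (R1) yields
\[
f^2\le2C_0\lambda D+\kappa D^2+2C_0\sqrt D\,g+2C_0\sqrt{D(1+n/K)}\,f.
\]
Insert \eqref{eq:g} and solve the quadratic inequality, using
$\beta\le r+n/K\le r+2\lambda$. We obtain
\begin{equation}\label{eq:fg}
f^2\lesssim D(r+\lambda+\kappa D),\qquad g^2\lesssim rD(r+\lambda+\kappa D).
\end{equation}
Finally, $\|\mathcal A\bar\Xi\|_\F^2\le D\|\bar\Xi\|_\op^2\lesssim D\lambda$,
and \eqref{eq:F} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:poly}}

Assume $s_0<m$, since otherwise both losses vanish.

\emph{Step 1: the form of the error.} We have $\tr S_l=\tr S_l'=\nu_l$. By
induction, the projectors $P_l$ are nested and have rank at most $D_l$, and the
same holds for $Q_l$. Thus \eqref{eq:cert} gives $\nu_l\le3\theta_{D_l}$, and
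\begin{equation}\label{eq:nu}
\epsilon_l\nu_l=\nu_l^2/D_{l+1}\lesssim\beta^2.
\end{equation}
Every matrix $X$ equals $\sum_{l<J}\mathcal L_l(X)+P_JXQ_J$. Hence
\[
\tW_k-\hW_{\rm alg}
=\sum_{l<J}\mathcal L_l([X_{kl}]_{2r})+P_J(\tW_k-\tW_1)Q_J+E_k,
\qquad E_k=\sum_{l<J}\mathcal L_l(E_{kl}).
\]
Each map $\mathcal L_l$ at most doubles rank, and $\rank P_J\le r$. Put
$H=W_0+\bar\Xi-\hW_{\rm alg}$ and $\rho=(4J+2)r$. By \eqref{eq:F},
\begin{equation}\label{eq:rho}
\rank(H-E_k+F_k)\le\rho\qquad\text{for every }k.
\end{equation}

Call a scale $D$ admissible if $2\rho\le D\le m/2$. Fix an SVD of $H$. For
admissible $D$, let $\Pi_D$ and $\Pi_D'$ project onto the left and right
singular vectors with indices $D+1,\dots,2D$. By \eqref{eq:rho},
\begin{equation}\label{eq:dyadic}
\frac D2\sigma_{2D}(H)\le\tail_\rho(\Pi_DH\Pi_D')
\le\av_k\|\Pi_DE_k\Pi_D'\|_*+\av_k\|\Pi_DF_k\Pi_D'\|_*.
\end{equation}
The last term is controlled by \eqref{eq:fg}.

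\emph{Step 2: the assembled residuals.} Write $\dot P_l=P_l-P_{l+1}$ and
$\dot Q_l=Q_l-Q_{l+1}$. By construction,
\[
\mathcal L_l(E_{kl})=\dot P_lE_{kl}+P_{l+1}E_{kl}\dot Q_l,\qquad
\dot P_lS_l\dot P_l\preceq\epsilon_l\dot P_l,\qquad
\dot Q_lS_l'\dot Q_l\preceq\epsilon_l\dot Q_l.
\]
Inequality \eqref{eq:nuc} and Cauchy--Schwarz over $k$ give
\begin{align*}
\av_k\|\Pi_D\dot P_lE_{kl}\Pi_D'\|_*
&\le\{\tr(\Pi_D\dot P_l)\}^{1/2}\{\epsilon_l\tr(\Pi_D'S_l')\}^{1/2},\\
\av_k\|\Pi_DP_{l+1}E_{kl}\dot Q_l\Pi_D'\|_*
&\le\{\tr(\Pi_D'\dot Q_l)\}^{1/2}
\{\epsilon_l\tr(\Pi_DP_{l+1}S_lP_{l+1})\}^{1/2}.
\end{align*}
We have $\sum_l\tr(\Pi_D\dot P_l)\le D$ and $\sum_l\tr(\Pi_D'\dot Q_l)\le D$. A
second use of Cauchy--Schwarz, now over $l$, yields
\[
\av_k\|\Pi_DE_k\Pi_D'\|_*\le\sqrt{2D\mu_D},\qquad
\mu_D=\sum_{l<J}\epsilon_l
\bigl\{\tr(\Pi_D'S_l')+\tr(\Pi_DP_{l+1}S_lP_{l+1})\bigr\}.
\]
The projectors $\Pi_D$ are mutually orthogonal across scales, as are the
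$\Pi_D'$. Therefore \eqref{eq:nu} gives
\begin{equation}\label{eq:mu}
\sum_D\mu_D\le2\sum_{l<J}\epsilon_l\nu_l\lesssim J\beta^2=Jr^2+Jrn/K.
\end{equation}

\emph{Step 3: summation.} Substituting into \eqref{eq:dyadic} shows that, for
admissible $D$,
\begin{equation}\label{eq:final}
D\sigma_{2D}^2(H)\lesssim\mu_D+r(r+\lambda+\kappa D).
\end{equation}
Since $s_0\ge8\rho$, every $j\in(s_0,m]$ satisfies $2D\le j<4D$ for an
admissible $D$. Together with \eqref{eq:mu} and $Jr\le j$, this proves
\eqref{eq:polyop} for $H$.

There are at most $J$ admissible scales, and their sum is at most $m$. Summing
\eqref{eq:final} and using $Jr\le m$ gives
\[
\dist_{s_0}^2(H)\le\sum_D2D\sigma_{2D}^2(H)
\lesssim\frac{mn}K+Jr(r+\lambda)+\kappa rm.
\]
Finally, $\hW_{\rm alg}-W_0=\bar\Xi-H$, with $\|\bar\Xi\|_\op^2\lesssim n/K$ and
$\|\bar\Xi\|_\F^2\lesssim pq/K$. Both claims follow. \qed

\section{Proofs for error analysis}\label{sec:client}

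\begin{proof}[Proof of Theorem~\ref{th:client}]
\emph{Upper bound.} Take $\hW$ from Theorem~\ref{th:upper}. Choose
$t=C\tau_\star\sqrt n$ so that $\|\Xi_\star\|_\op\le t$ with probability at
least $1-e^{-n}$. Put $M=W_\star-\hW$. Let $\widehat M$ minimize
$\|Y_\star-\hW-L\|_\F^2+4t^2\rank L$ over $L$, and set
$\tW_\star=\hW+\widehat M$. We use the usual oracle inequality for rank
penalties \cite{bunea}, whose proof is short. For any $L$,
\begin{align*}
\|\widehat M-M\|_\F^2
&\le\|L-M\|_\F^2+2\langle\Xi_\star,\widehat M-L\rangle
+4t^2(\rank L-\rank\widehat M),\\
2\langle\Xi_\star,\widehat M-L\rangle
&\le4t^2(\rank L+\rank\widehat M)+\tfrac14\|\widehat M-L\|_\F^2.
\end{align*}
Hence $\|\widehat M-M\|_\F^2\le3\|L-M\|_\F^2+16t^2\rank L$. Taking for $L$ a
truncated SVD of $M$ gives
\[
\|\tW_\star-W_\star\|_\F^2\le16\sum_j\min\{t^2,\sigma_j^2(M)\}.
\]
The first $4r$ terms of the sum total at most $4rt^2$. For the others, use
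$\sigma_{j+r}(M)\le\sigma_j(\hW-W_0)$ and Theorem~\ref{th:upper} with $j>3r$.

\emph{Lower bound.} By transposition assume $q=m$, so that $p\ge n/2$. All noise
entries are independent Gaussians, with variance $\tau^2$ or $\tau_\star^2$.
Suppose that the posterior of $W_\star$ is Gaussian with total variance $V$.
Then any estimator has squared error at least $V/10$ with probability at least
$0.27$. Indeed, Anderson's inequality reduces the claim to the posterior mean.
Its squared error has mean $V$ and second moment at most $3V^2$, so the
Paley--Zygmund inequality applies. We use three priors.

(a) Set $W_0$ and the adapters of the $K$ clients to zero. Give the first $r$
rows of $W_\star$ independent $N(0,\tau_\star^2)$ entries, and set the others to
zero. Then $V=\tau_\star^2rp/2$.

(b) Set all adapters to zero. Give $W_\star=W_0$ independent centered Gaussian
entries with variance $v=\min(\tau_\star^2,\tau^2/K)$. Then $V\ge pqv/3$.

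(c) Let $W_\star=W_0=\operatorname{diag}(\sqrt{v_1},\dots,\sqrt{v_m})\,G$, where
$G$ is standard Gaussian and
\[
v_j=\min\Bigl\{\tau_\star^2,\ \frac{\tau^2r^2}{120^2\,n(j+r)}\Bigr\}.
\]
Let the $K$ reports have independent $N(0,\tau^2)$ entries, independently of $G$
and $\Xi_\star$. Then $V\ge p\sum_jv_j/2$. With probability at least $0.99$ we
have $\|G\|_\op\le5\sqrt n$. On this event $\sigma_j(W_0)\le5\sqrt{nv_j}$, so
$W_0/\tau$ satisfies \eqref{eq:ball}. Proposition~\ref{prop:couple} then
realizes these reports as an instance of \eqref{eq:model}. Discarding the
complementary event leaves failure probability at least $0.26$.

The three values of $V$ are at least constant multiples of
\[
\tau_\star^2rn,\qquad m\min(\tau_\star^2n,\tau^2n/K),\qquad
\sum_{j=r+1}^m\min(\tau_\star^2n,\tau^2r^2/j).
\]
These quantities sum to at least $\mathcal R$. Choosing the prior with the
largest value, and then a worst instance under that prior, completes the proof.
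\end{proof}

\end{document}
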